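# What a Function Value Is Worth in Parallel Line Search: A Factorial Law and a Randomized Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The signs of $q$ simultaneous gradients localize the minimizer of a univariate convex function by a factor $q+1$ per round. We ask what exact function values add when the objective is smooth and strongly convex, with a fixed but arbitrarily large condition number. Without values, the optimal factor tends to $q+1$, even for randomized algorithms. With values it stays strictly above $q+1$, for every $q$. For deterministic algorithms the excess is

$$\frac{1}{\sqrt{(q+1)!}}$$

up to polynomial factors. For randomized algorithms it lies between constant multiples of $q/\log(q+1)$ and $q$. Thus bisection is suboptimal by a margin independent of the condition number, and for wide batches randomization strictly improves the leading constant of the round complexity. The cause is that hiding the minimizer from function values consumes slope, which strong convexity limits.

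## 1 Introduction

Let $f\in C^\infty([0,1])$ satisfy $1\le f''\le\kappa$, and suppose each round returns $(f,f')$ at $q$ chosen points. Put $N=q+1$. Multisection uses only gradient signs and gains a factor $N$ per round. Li proved that the resulting number of rounds is optimal up to a factor depending on $\kappa$, for both deterministic and randomized algorithms. That proof disables the value channel by cancelling two moments of the curvature.

One might expect that a large condition number leaves room to perform this cancellation at negligible cost. The optimal factor would then tend to $N$ as $\kappa\to\infty$. This leads to our question:

> *Does shielding become free as the condition number grows? If not, how many additional queries per round are function values worth?*

**Result.** Shielding never becomes free. Let $\rho$ be the best asymptotic factor per round that is attainable for every fixed $\kappa$. The excess $\rho-N$ is as follows.

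| | gradients only | values and gradients |
|---|---|---|
| deterministic | $0$ | $N^{\pm O(1)}/\sqrt{N!}$ |
| randomized | $0$ | between $cN/\log N$ and $CN$ |

For $q=1$ we obtain the explicit deterministic factor $2.015$. None of our algorithms needs to know $\kappa$.

**Mechanism.** The following heuristic explains the factorial. If the values at the two ends of a bracket differ, a tangent line excludes part of it. An adversary must therefore keep these values nearly equal, and convexity then forces the end slopes to fall.

Moving into a typical cell costs one unit of logarithmic slope. Moving into one of the two end cells, while surrendering only a fraction $\varepsilon$ of its length, costs about $\log(1/\varepsilon)$. Strong convexity allows an average expense of $\log N$ per round, and a larger $\kappa$ only enlarges the initial reserve. The balance

$$1+\frac2N\log\frac1\varepsilon=\log N$$

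gives $\varepsilon=(e/N)^{N/2}$. Against a randomly shifted grid, a fixed function cannot equalize the end values at all, so the gain is much larger.

**Position relative to prior work.** Sikorski (1982) proved the optimality of bisection for smooth root finding. Gal and Miranker (1977) treated optimal deterministic parallel root search under two-sided slope bounds, which is our gradient-only model. Our first column is a baseline, with randomized algorithms included.

The closest algorithm is the $\Delta$-Bisection of Orseau and Hutter (2023). It queries the midpoint of the interval left by the two tangents, and its guaranteed factor is $2$. We use the same interval but divide it unequally. For value queries alone, Witzgall (1972) observed that convexity gives no worst-case improvement over Fibonacci search when the number of evaluations is fixed.

Our hard instances use Li's nested shells and two-moment matching, and Section 6.2 adapts Li's exit-prefix argument. Choosing queries to balance a potential is standard in adversarial search. Our adversary maintains two resources in the manner of Blackwell (1956). We know of no earlier worst-case improvement on the factor $N$ that is uniform in $\kappa$, and of no earlier separation between the deterministic and randomized rates in this model.

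**Reading guide.** Section 2 describes one round, and Section 3 states the theorem. Sections 4 and 5 prove the two sides of the factorial law. Section 6 treats randomization, and Section 7 discusses scope. The sequential constant and the gradient-only baseline are in Appendix A.

## 2 Model and the tangent window

### 2.1 Rates

Logarithms are natural, and $N=q+1$ throughout. Let

$$\mathcal F_\kappa=\{f\in C^\infty([0,1]):1\le f''\le\kappa\}.$$

In each round an algorithm chooses at most $q$ points and then receives the exact pair $(f,f')$ at each. It must output a point within $\delta$ of the minimizer $x^*$. A randomized algorithm must do so with probability at least $2/3$ on every $f\in\mathcal F_\kappa$.

For $\mathsf X\in\{\mathrm{det},\mathrm{rand}\}$, let $R^*_{\mathsf X}(q,\delta,\kappa)$ be the least sufficient hard cap on the number of rounds. Define

$$\rho_{\mathsf X}(q)=\inf_{\kappa>1}\ \liminf_{\delta\downarrow0}\ \delta^{-1/R^*_{\mathsf X}(q,\delta,\kappa)}. \tag{2.1}$$

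The classes increase with $\kappa$, so the infimum is also the limit as $\kappa\to\infty$. Define $\rho^\nabla_{\mathsf X}$ in the same way for the oracle that returns only $f'$. Multisection shows that all four quantities are at least $N$.

### 2.2 What one round reveals

Our algorithms first query $0$ and $1$, which takes at most two rounds. They stop if the minimizer is an endpoint or if a queried derivative ever vanishes. Otherwise they maintain a *bracket* $[a,b]$ of queried points with

$$A=-f'(a)>0,\qquad B=f'(b)>0.$$

Its *level* is $y=\min\{f(a),f(b)\}$. Its *margins* are

$$z_a=\frac{f(a)-y}{A},\qquad z_b=\frac{f(b)-y}{B},$$

and at least one of them is zero. The *window* $[a+z_a,b-z_b]$ is the set where both end tangents are at most $y$. It contains $x^*$ in its interior. Write $w$ for its length and put $\zeta=(z_a+z_b)/w$.

Since $f''\ge1$, we have $x^*-a\le A$ and $b-x^*\le B$. The algorithm can therefore output a point with error at most

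$$\Delta=\min\{w,A,B\}. \tag{2.2}$$

Initially $w\le1$ and $A+B\le\kappa$.

To study one round, translate and rescale both axes by the same factor, so that the window is $[0,1]$ and the level is $0$. Slopes are unchanged, and

$$f(x)\ge\max\{-Ax,-B(1-x)\},\qquad f(a)\le A\zeta,\qquad f(b)\le B\zeta. \tag{2.3}$$

Query $x_1<\dots<x_q$ in $(0,1)$, and put $x_0=0$, $x_N=1$. If $x^*$ lies in *cell* $i$, namely $[x_i,x_{i+1}]$, then the new bracket is that cell with $x_0$ replaced by $a$ and $x_N$ by $b$. Primes denote its parameters.

**Lemma 2.1 (One round).** *Let $h=x_{i+1}-x_i$. The new window lies in cell $i$; write its length as $(1-\sigma)h$. Then $A'\le A$, $B'\le B$, and*

$$A'\le\frac{f(a)+B(1-x_i)}{x_i}\quad(i\ge1),\qquad B'\le\frac{f(b)+Ax_{i+1}}{1-x_{i+1}}\quad(i\le N-2).$$

*For $i=N-1$, the first bound holds with $\sigma B$ in place of $B$. For $i=0$, the second holds with $\sigma A$ in place of $A$. Finally,*

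$$\zeta'=\frac{z/h+\sigma}{1-\sigma},$$

*where $z=z_a$ if $i=0$, $z=z_b$ if $i=N-1$, and $z=0$ otherwise.*

*Proof.* Moving an endpoint toward $x^*$ lowers its value and its absolute slope. In particular $y'\le0$. For $i\ge1$, convexity gives

$$A'x_i\le A'(x_i-a)\le f(a)-f(x_i),$$

and (2.3) bounds $-f(x_i)$ by $B(1-x_i)$.

If $i=N-1$, the new window ends at $1+y'/B\le1$. It therefore lies in the cell, and $-f(x_i)\le-y'\le\sigma hB$. The statements for the other side are symmetric. The formula for $\zeta'$ holds because the new bracket has length $h+z$. $\square$

## 3 Main result and plan of proof

**Theorem 3.1 (The worth of function values).** *There are absolute constants $c,C>0$ such that the following hold for every $q\ge1$.*

*(a) With gradients only, $\rho^\nabla_{\rm det}(q)=\rho^\nabla_{\rm rand}(q)=N$.*

*(b) With values and gradients,*

$$\frac{N^{-50}}{\sqrt{N!}}\le\rho_{\rm det}(q)-N\le\frac{N^{C}}{\sqrt{N!}}.$$

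*Moreover, $\rho_{\rm det}(1)>2.015$.*

*(c) With values, gradients and private coins,*

$$\frac{cN}{\log N}\le\rho_{\rm rand}(q)-N\le CN.$$

*The upper bounds remain true if $\liminf$ is replaced by $\limsup$ in (2.1).*

**Corollary 3.2 (Coins change the leading constant).** *For every sufficiently large $q$ there is $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$,*

$$\limsup_{\delta\downarrow0}\frac{R^*_{\rm rand}(q,\delta,\kappa)}{R^*_{\rm det}(q,\delta,\kappa)}<1.$$

*Proof.* For large $q$ and then large $\kappa$, parts (b) and (c) bound the left side by $\log(N+1)/\log(N+cN/\log N)$. $\square$

**The common interface.** Both sides of the factorial law track the harmonic slope

$$S=\frac{AB}{A+B}=pA=(1-p)B,\qquad p=\frac{B}{A+B}.$$

The two tangents meet at relative position $p$ in the window, at depth $Sw$ below the level. The algorithm lengthens the cells in which $S$ must fall sharply. The adversary chooses cells so that neither $S$ nor $w$ falls behind a geometric schedule.

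## 4 An algorithm that charges for slope

Set

$$\Lambda=\tfrac12\log N!+41\log N,\quad \varepsilon=e^{-\Lambda},\quad \tau=\frac\varepsilon N,\quad \beta=\frac{\tau}{4\Lambda},\quad \Gamma=4\log N.$$

With $T=\max\{A,B\}$, define

$$\phi(A,B)=\frac{(N-1)\log S+4\log T}{N+3},\qquad \Psi=\phi+\Gamma\,\mathbf 1\{\zeta>\tau\},\qquad V=we^{\beta\Psi}.$$

The function $\phi$ is increasing in each argument and satisfies $\phi(tA,tB)=\phi(A,B)+\log t$.

### 4.1 The total loss over all cells

For $1\le i\le N-2$, put

$$A_i=\min\Big\{A,\ \varepsilon A+\frac{N-i}{i}B\Big\},\qquad B_i=\min\Big\{B,\ \varepsilon B+\frac{i+1}{N-i-1}A\Big\}.$$

For the end cells, put

$$(A_0,B_0)=\big(A,\min\{B,\varepsilon(A+B)\}\big),\qquad (A_{N-1},B_{N-1})=\big(\min\{A,\varepsilon(A+B)\},B\big).$$

**Lemma 4.1 (Factorial inequality).** *The numbers $d_i=\phi(A,B)-\phi(A_i,B_i)$ lie in $[0,\Lambda]$, and*

$$\sum_{i=0}^{N-1}d_i\ge(N+11)\log N.$$

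*Proof.* The range follows from $\varepsilon A\le A_i\le A$ and $\varepsilon B\le B_i\le B$. By symmetry and homogeneity, take $A=r\ge1=B$. Let $S_i,T_i$ correspond to $(A_i,B_i)$.

For $i\ge1$ we have $T_i\le\varepsilon r+N\le N^2\max\{\varepsilon r,1\}$. Hence

$$\frac{N+3}{N-1}\sum_i d_i\ \ge\ 4\min\{\Lambda,\log r\}-8\log N+\sum_i\log\frac S{S_i}. \tag{4.1}$$

Since $(N-1)(N+63)\ge(N+3)(N+11)$, it suffices to bound the right side below by $(N+63)\log N$.

If $\varepsilon r>N^{-2}$, the right side is at least $4\Lambda-16\log N$. This suffices because $(N!)^2\ge N^N$.

Suppose $\varepsilon r\le N^{-2}$. We have $S\ge1/2$ and $S_0,S_{N-1}\le2\varepsilon r$. Each end cell thus contributes at least $\Lambda-\log r-2\log N$ to the last sum in (4.1).

For an interior cell, the terms $\varepsilon A$ and $\varepsilon B$ are at most $1/N$ times the terms added to them. From $1/S_i=1/A_i+1/B_i$ we obtain

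$$\frac S{S_i}\ge e^{-1/N}m_i,\qquad m_i=\max\Big\{\frac{pN}{i+1},\frac{(1-p)N}{N-i}\Big\}.$$

For any $0\le k\le N$, use the first entry of the maximum when $i<k$ and the second otherwise. This gives

$$\prod_{i=0}^{N-1}m_i\ \ge\ \frac{N^N}{N!}\binom Nk p^k(1-p)^{N-k}.$$

For some $k$ the binomial probability is at least $1/(N+1)\ge N^{-2}$. Also $m_0,m_{N-1}\le N$. The interior cells therefore contribute at least $N\log N-\log N!-6\log N$.

Altogether, the right side of (4.1) is at least

$$2\Lambda+N\log N-\log N!-18\log N=(N+64)\log N.\qquad\square$$

### 4.2 The batch

Assign a charge $c_i$ to each cell.

- If $\zeta\le\tau$, let $c_i=d_i-1/N-\Gamma\,\mathbf 1\{i\in\{0,N-1\}\}$.
- If $\zeta>\tau$, let $c_i=0$ for the end cell next to the nonzero margin, and $c_i=\Gamma$ for the others.

In both cases $|c_i|\le\Lambda$ and $\sum_i c_i\ge N\log N+1$. The algorithm divides the window into cells of relative lengths

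$$h_i=\frac{e^{\beta c_i}}{Z},\qquad Z=\sum_je^{\beta c_j}\ge N^{1+\beta}e^{\beta/N}, \tag{4.2}$$

where the inequality is Jensen's.

**Lemma 4.2 (Contraction).** *Every outcome satisfies $V'\le V/Z$.*

*Proof.* We have $V'/V=h_i(1-\sigma)e^{\beta(\Psi'-\Psi)}$, so it is enough to show

$$\Psi'-\Psi\le-c_i+\sigma/\beta. \tag{4.3}$$

The slopes do not increase, so $\Psi'-\Psi\le\Gamma\le\Lambda$. If $\sigma\ge\tau/2$, then $\sigma/\beta\ge2\Lambda$ and (4.3) follows.

Assume $\sigma<\tau/2$. By Lemma 2.1, a cell that inherits no margin has $\zeta'\le\tau$. If $\zeta>\tau$, then $\Psi$ falls by at least $\Gamma$ in such a cell and does not rise in the remaining one. This proves (4.3) in that case.

If $\zeta\le\tau$, use $h_j/h_k\le e^{2\beta\Lambda}\le e^{1/N}$. For $i\ge1$ it gives

$$\frac1{x_i}\le e^{1/N}N,\qquad \frac{1-x_i}{x_i}\le e^{1/N}\frac{N-i}{i}.$$

Lemma 2.1 and (2.3) now yield $A'\le e^{1/N}A_i$, and symmetrically $B'\le e^{1/N}B_i$. So $\phi$ falls by at least $d_i-1/N$. The indicator in $\Psi$ can turn on only in an end cell, and (4.3) follows. $\square$

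Initially $V\le(\kappa N^4)^\beta$. At all times $V\ge wS^\beta\ge2^{-\beta}\Delta^{1+\beta}$. By (4.2),

$$\rho_{\rm det}(q)\ge N\exp\Big(\frac{\beta}{N(1+\beta)}\Big)\ge N+\frac\beta2.$$

Finally, $\Lambda\le N^5$ and $8\le N^3$ give $\beta/2\ge N^{-50}/\sqrt{N!}$. This is the first inequality in Theorem 3.1(b).

## 5 A resisting oracle on a slope budget

### 5.1 Level shells

A *shell* is an interval of length $w$ with equal prescribed end values and prescribed end slopes $-A<0<B$. The initial shell is $[0,1]$, with end values $0$ and $A=B=2$. Thus $w_0=S_0=1$.

Fix $\theta\in(0,1)$ and $\varepsilon\in(0,1/4]$. To *nest* a new shell, remove lengths $uw$ and $vw$ from the left and right, where $u,v\ge\varepsilon$ and $u+v<1$. Choose any

$$0<S'\le\theta^2\min\{Au,Bv\}. \tag{5.1}$$

With $D=S'(u+v)/\theta$, lower the end value by $Dw$ and set

$$A'=\theta D/u,\qquad B'=\theta D/v.$$

The harmonic slope of the new shell is $S'$, and $A',B'\le S'/\varepsilon$.

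**Lemma 5.1 (Smooth realization).** *Fix also $\rho>1$ and $c_0\in(0,1)$. There are $m>0$ and $\kappa$ with the following property. Every finite nested sequence of shells with*

$$\rho^kw_k,\ \rho^kS_k\in[c_0,1/c_0]$$

*is interpolated by a function $f$ with $f/m\in\mathcal F_\kappa$. Its minimizer lies in the last shell. Outside the interior of shell $k$, the pair $(f,f')$ depends only on the first $k$ nesting steps.*

*Proof.* Consider a piece of length $\ell$ with end slopes $g_0,g_1$ and chord slope $g$. Suppose that $(g-g_0)/\ell$ and $(g_1-g)/\ell$ lie in $[m,M]$. Write $f''=m+\psi(t)$, where $t\in[0,1]$ is the relative position. Interpolation is equivalent to the two moment conditions

$$\int_0^1(1-t)\psi=\frac{g-g_0}{\ell}-\frac m2,\qquad \int_0^1t\psi=\frac{g_1-g}{\ell}-\frac m2.$$

They prescribe a positive mass of at most $2M$, with centroid at distance at least $m/(4M)$ from both ends. A smooth, symmetric, nonnegative bump of half-width $m/(8M)$ meets them. Then $m\le f''\le L(m,M)$, and $f''=m$ near the ends, so adjacent pieces join smoothly.

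The left piece removed by a nesting step has length in $[\varepsilon w,w]$ and slopes

$$(g_0,g,g_1)=(-A,-D/u,-A').$$

By (5.1), $D/u\le\theta A$, so both slope differences lie in $[(1-\theta)S',S/\varepsilon]$. The right piece is symmetric. In the last shell the differences are $A,B\in[S,S/\varepsilon]$. Hence one pair $m,M$ serves all pieces at all depths. $\square$

### 5.2 A random interval that avoids the batch

For the rest of this section take

$$\theta=e^{-1/N},\qquad \varepsilon=e^{-\Lambda},\qquad \Lambda=\frac N2(\log N-1)-C_0\log N,$$

where the absolute constant $C_0\ge2$ is fixed in the next proof. Let $N$ be large enough that $\varepsilon\le1/(4N)$.

**Lemma 5.2 (Avoiding a batch).** *Fix $A,B>0$ and at most $q$ points. There is a random interval $[u,1-v]\subseteq[\varepsilon,1-\varepsilon]$ with none of these points in its interior, whose length $\ell$ and loss*

$$Y=\log\frac{S}{\theta^2\min\{Au,Bv\}}$$

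*satisfy*

$$\mathbb E\,\ell^{-1/2}\le\Big(\frac{N}{1-2\varepsilon}\Big)^{1/2},\qquad 0\le Y\le\Lambda+1,\qquad \mathbb EY\le\log N-\frac1N.$$

*Proof.* The range of $Y$ follows from $\varepsilon S\le\min\{Au,Bv\}\le S$.

Rescale $[\varepsilon,1-\varepsilon]$ to $[0,1]$. The points cut it into at most $N$ cells. Draw $X$ uniformly, let $[x,x+h]$ be its cell, and put $t=Nh$. Contract this cell toward $X$ by the factor $4t/(1+t)^2\le1$. The result $[\tilde u,1-\tilde v]$ has length

$$\tilde\ell=\frac1N\Big(\frac{2t}{1+t}\Big)^2\le\frac4N.$$

The length estimate follows from

$$\mathbb E(N\tilde\ell)^{-1/2}=\sum_{\text{cells}}\frac{1+t}{2N}\le1.$$

In the original coordinates $u\ge(1-2\varepsilon)(\tilde u+\varepsilon)$, and likewise for $v$. Therefore

$$Y\le\frac3N+\max\Big\{\log\frac pX,\log\frac{1-p}{1-X}\Big\}+\log^+\frac{X}{\tilde u+\varepsilon}+\log^+\frac{1-X}{\tilde v+\varepsilon}.$$

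The maximum has mean $p+(1-p)=1$. To estimate the next term, note that

$$\tilde u\ge\max\Big\{x,\ \Big(\frac{t-1}{t+1}\Big)^2X,\ X-\frac4N\Big\}.$$

There are three ranges.

- If $X\le1/N+2/N^2$, the term is at most $\Lambda$.
- If $1/N+2/N^2<X\le8/N$, then $x\ge N^{-2}$ or $t\ge1+1/N$. In either case the term is at most $\log(9N^2)$.
- If $X>8/N$, the term is at most $8/(NX)$.

Since $\Lambda\le N\log N$, its mean is at most $\Lambda/N+O((\log N)/N)$, with an absolute implied constant. The last term is symmetric. Thus, for a suitable absolute $C_0$,

$$\mathbb EY\le1+\frac{2\Lambda}N+\frac{C_0\log N}N=\log N-\frac{C_0\log N}N.\qquad\square$$

### 5.3 Completion of the factorial law

Put $\rho=N/(1-3\varepsilon)$ and fix a deterministic algorithm. After $k$ rounds, the adversary holds a shell with no past query in its interior. Given the next batch, it applies Lemma 5.2 in the coordinates of that shell and sets

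$$w_{k+1}=\min\{\ell w_k,\rho^{-k-1}\},\qquad S_{k+1}=\min\{e^{-Y}S_k,\rho^{-k-1}\}.$$

Shortening the interval only increases $u$ and $v$, so (5.1) holds.

Lemma 5.2 bounds $\mathbb E(\rho\ell)^{-1/2}$ by $\sqrt{(1-3\varepsilon)/(1-2\varepsilon)}<1$. Hoeffding's lemma gives

$$\mathbb E(\rho e^{-Y})^{-\lambda}\le\exp\big(-\lambda/N+\lambda^2(\Lambda+1)^2/8\big)<1$$

for a small $\lambda>0$ depending only on $N$. Hence

$$\Phi_k=(\rho^kw_k)^{-1/2}+(\rho^kS_k)^{-\lambda}$$

satisfies $\mathbb E\Phi_{k+1}\le2+\gamma\Phi_k$ for some $\gamma=\gamma(N)<1$. The adversary selects a realization obeying this bound. Then $\Phi_k\le2/(1-\gamma)$ for all $k$, so $\rho^kw_k$ and $\rho^kS_k$ stay between a positive constant and $1$. Lemma 5.1 supplies consistent replies, which we divide by $m$. The condition number depends only on $q$.

After $R$ rounds, nest once more with $S'=\theta^2S_R/8$ and $(u,v)$ equal to either $(1/8,5/8)$ or $(5/8,1/8)$. We choose $c_0$ in advance to cover this step too. The two completions have the same transcript, and their minimizers are at least $w_R/4$ apart. Every deterministic algorithm thus has worst-case error $\Omega_q(\rho^{-R})$.

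By Stirling's formula,

$$\rho-N\le6N\varepsilon=6N^{C_0+1}(e/N)^{N/2}\le N^C/\sqrt{N!}.$$

The finitely many smaller widths follow by monotonicity in $q$, after enlarging $C$. $\square$

## 6 What private coins add

### 6.1 A shifted grid

**Proposition 6.1.** *As $q\to\infty$,*

$$\rho_{\rm rand}(q)\ge q+\Big(\frac1{64}-o(1)\Big)\frac q{\log q}.$$

*Proof.* In each round take a lattice of spacing $h=w/(q-2)$ with a fresh uniform offset. Choose $q$ consecutive lattice points that span the window, and query those inside the bracket.

For the analysis, extend $f$ from the bracket to $\mathbb R$ by its end tangents, and call the result $g$. Rescale both axes so that $h=1$, and translate $x^*$ to $0$. The lattice cell containing the minimizer is $[u-1,u]$, with $u$ uniform on $(0,1)$.

The new bracket is the intersection of this cell with the old one. It has the same end tangents as $g$ has on the cell, and its level is no higher. So $w'\le(1-\sigma)w/(q-2)$, where $\sigma$ is the total margin of $g$ on the cell.

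By reflection, assume $g(1/2)\ge g(-1/2)$. Put

$$H(u)=g(u)-g(1/2),\qquad \lambda=\log\frac{B}{g'(1/2)}\ge0.$$

For $u>1/2$ we have $g(u-1)\le g(1/2)$, and hence $\sigma\ge H(u)/H'(u)$. Also $H(1)\le B/2$ and $H(3/4)\ge g'(1/2)/4$. Conditionally on the past, Cauchy–Schwarz gives

$$\frac1{16}\le\int_{3/4}^1\frac H{H'}\ \int_{3/4}^1\frac{H'}H\le(1+\lambda)\,\mathbb E\sigma.$$

On the other hand, $u\le1/2$ implies $\log(B/B')\ge\lambda$.

Let $K=4\log q$ and

$$G=\sigma+\frac1{8K^2}\min\Big\{\log\frac{AB}{A'B'},\,2K\Big\}\in[0,2].$$

Then

$$\mathbb EG\ge\frac1{16(1+\lambda)}+\frac{\min\{\lambda,2K\}}{16K^2}\ge\frac1{8K}-\frac1{16K^2}.$$

The last step is immediate for $\lambda\ge2K$ and is the arithmetic–geometric mean inequality otherwise.

The quantity $P=-\log w-\log(AB)/(8K^2)$ increases by at least $\log(q-2)+G$ in each round. It starts above a constant depending on $\kappa$, and

$$P\le\Big(1+\frac1{4K^2}\Big)\log\frac1\Delta.$$

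The Azuma–Hoeffding inequality, applied to the bounded variables $G$, now gives

$$\log\rho_{\rm rand}(q)\ge\frac{\log(q-2)+\frac1{8K}-\frac1{16K^2}}{1+\frac1{4K^2}}=\log q+\frac{1-o(1)}{64\log q}.\qquad\square$$

Since $\rho_{\rm rand}\ge\rho_{\rm det}>N$ at every width, this proves the lower bound in Theorem 3.1(c).

### 6.2 The gain is at most linear

Nest shells $J_k$ with $\theta=1/2$, $\varepsilon=1/4$ and $w_k=S_k=16^{-k}$. Choose the left offsets $u_1,u_2,\ldots$ independently and uniformly in $[1/4,1/2]$. Condition (5.1) holds. Lemma 5.1 realizes the first $n$ shells with an absolute condition number. Choose $n$ with $16^{-n}\le\delta$.

Fix the algorithm's seed. After each round, reveal the offsets up to the first depth $k$ at which $J_k$ contains no query made so far. These offsets determine all replies. The depth is a stopping time, so the later offsets remain independent and uniform.

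Given $u_1,\ldots,u_k$, a fixed point lies in $J_{k+t}$ with probability at most $4\cdot16^{-t}$. To see this, condition on all offsets except $u_{k+1}$. The advance $D$ in depth during one round therefore satisfies

$$\mathbb P(D>t)\le\min\{1,4q\,16^{-t}\},\qquad\text{and so}\qquad \mathbb E\,4^D\le C_1\sqrt q.$$

At the final depth $k$, the same conditioning shows that the output is within $\delta$ of $J_n$ with probability at most

$$\min\{1,12\delta\,16^k\}\le\sqrt{12\delta}\,4^k.$$

Thus $2/3\le\sqrt{12\delta}\,(C_1\sqrt q)^R$. This gives $\rho_{\rm rand}(q)\le C_1^2q$ and completes Theorem 3.1(c). $\square$

## 7 What is settled, and what remains open

**The order of limits.** The gain depends on fixing $\kappa$ before the accuracy. If the number of rounds $R$ is fixed first, an adversary can nest shells with $w'=(1-2\varepsilon)w/N$ and $S'=\theta^2\varepsilon S$, for arbitrarily small $\varepsilon$. Values then give no improvement in the factor per round. The condition number required grows with $R$, and Theorem 3.1(b) shows that such growth is unavoidable.

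**Remaining quantitative questions.** The deterministic excess is determined up to polynomial factors, and the exponent $50$ is not optimized. We do not know the exact value of $\rho_{\rm det}(1)$; our bound saves about one percent of the queries of bisection. The randomized bounds differ by a factor $\log N$. Corollary 3.2 concerns large widths, so it leaves open whether coins help at $q=1$.

## References

- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.
- S. Gal and W. Miranker. Optimal sequential and parallel search for finding a root. *Journal of Combinatorial Theory, Series A*, 23(1):1–14, 1977.
- X. Li. Parallel first-order optimization in one dimension: A tight round–width tradeoff via moment shielding. Preprint.
- L. Orseau and M. Hutter. Line search for convex minimization. arXiv:2307.16560, 2023.
- K. Sikorski. Bisection is optimal. *Numerische Mathematik*, 40(1):111–117, 1982.
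- C. Witzgall. Fibonacci search with arbitrary first evaluation. *The Fibonacci Quarterly*, 10(2), 1972.

## A Additional details

### A.1 An explicit factor for one query per round

We prove $\rho_{\rm det}(1)>2.015$. Let $\tau=1/120$ and use the potential

$$V=w^{123}AB(A+B)(\zeta+\tau)^2\ \ge\ 2\tau^2\Delta^{126}.$$

Reflect so that $z_b=0$, and put $r=A/B$. For a query at relative position $x$, write $\bar x=1-x$. Let $\sigma_0,\sigma_1$ be the values of $\sigma$ in the left and right outcomes, and put

$$l=\min\Big\{1,\frac{\sigma_0rx}{\bar x}\Big\},\qquad m=\frac\zeta x+\frac{\sigma_1\bar x}{xr}.$$

Lemma 2.1 gives $B'/B\le l$ in the left outcome and $A'/A\le m$ in the right. The ratio $V'/V$ is accordingly at most

$$F_0=x^{123}(1-\sigma_0)^{121}\,l\,\Big(\frac{\zeta/x+\sigma_0+\tau}{\zeta+\tau}\Big)^2$$

or

$$F_1=\bar x^{123}(1-\sigma_1)^{121}\,m\,\frac{mr+1}{r+1}\Big(\frac{\sigma_1+\tau}{\zeta+\tau}\Big)^2.$$

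The maxima of $F_0,F_1$ over $\sigma_0,\sigma_1\in[0,1]$ are continuous in $x$. Their difference is negative near $0$ and positive near $1$. The algorithm queries a point where they agree, so it suffices to bound $F_0F_1$.

Let $\omega=\max\{x/\bar x,\bar x/x\}$, so that $1/x\le2\omega$. Then

$$l(mr+1)\le r\Big(\frac\zeta x+\sigma_0\sigma_1+\frac{\sigma_0x}{\bar x}\Big)\le r\omega(2\zeta+\sigma_0)(1+\sigma_1),$$

and

$$\frac{mr}{r+1}\le\omega\max\{2\zeta,\sigma_1\}.$$

Put $s_j=\sigma_j/\tau$. Use $(1-\sigma_j)^{121}(1+\sigma_j)\le e^{-s_j}$, together with $(2\zeta+t)/(\zeta+\tau)\le\max\{2,t/\tau\}$ for $t\ge0$. This yields

$$F_0F_1\le(x\bar x)^{123}\omega^4\tau^2\Big[e^{-s_0}\max\{2,s_0\}\max\{2,1+s_0\}^2\Big]\Big[e^{-s_1}\max\{2,s_1\}(1+s_1)^2\Big].$$

The second bracket is less than $3$, as its local maxima are at $s_1=1$ and $s_1=1+\sqrt2$. The first equals $8e^{-s_0}$ for $s_0\le1$ and has the form of the second afterward, so it is at most $8$.

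With $\eta=|2x-1|$,

$$(4x\bar x)^{123}\omega^4=(1+\eta)^{127}(1-\eta)^{119}.$$

This is maximal at $\eta=4/123$, where it is at most $e^{32/123}<1.3$. Therefore

$$F_0F_1\le4^{-123}\,\frac{1.3\cdot24}{120^2}<\frac{4^{-123}}{21^2}.$$

Every round divides $V$ by at least $21\cdot2^{123}$, and

$$\rho_{\rm det}(1)\ge2\,(21/8)^{1/126}>2.015.\qquad\square$$

### A.2 Gradients alone

We prove the upper bound in Theorem 3.1(a). Fix an integer $M\ge4$. Let $J_0=[0,1]$. For $k<n$, divide $J_k$ into $M$ equal cells and let $J_{k+1}$ be any of the $M-2$ inner ones. Write $c_k$ for the center of $J_k$ and $\hat J_k$ for its concentric double.

Define $f'(x)=x-c_n$ on $J_n$. On $J_k\setminus\hat J_{k+1}$, define

$$f'(x)=x-c_k\pm M^{-k},$$

with the plus sign to the right of $J_{k+1}$. On each component of $\hat J_{k+1}\setminus J_{k+1}$, join the adjacent constant values of $f'(x)-x$ by a rescaled fixed smooth monotone step. This step rises by a positive amount of at most $2M^{-k}$ over length $M^{-k-1}/2$. Hence $1\le f''\le O(M)$, uniformly in $n$, and the minimizer is $c_n$.

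Fix the seed of an $R$-round algorithm. Call level $k\ge1$ *reached* once a query has landed in $\hat J_k$. A reply is determined by the intervals at the levels reached so far and by the side of $c_n$ on which the query lies. The transcript can therefore be reconstructed from three records:

- the number of queries to the left of $c_n$ in each round, with at most $N^R$ possibilities;
- the nondecreasing list of rounds at which the levels are reached, allowing "never", with at most $\binom{R+n}{n}$ possibilities;
- for each reached level $k$, a query that first reaches it and one of at most three nearby cells for $J_k$, with at most $(3q)^n$ possibilities in total.

If $\delta<M^{-n}/2$, each output is correct for at most one of the $(M-2)^n$ instances. Averaging over seeds gives, for every $\eta>0$,

$$\frac23(M-2)^n\le N^R\binom{R+n}{n}(3q)^n\le\big((1+\eta)N\big)^R\big(3q(1+1/\eta)\big)^n.$$

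Take $n=\log_M(1/\delta)-O(1)$. Let $\delta\downarrow0$, then $M\to\infty$, and finally $\eta\downarrow0$. This gives $\rho^\nabla_{\rm rand}(q)\le N$. $\square$
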